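# Truthful Interval Covering with Interruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Truthful Interval Covering, $n$ agents report unit intervals on a line, and a mechanism places one unit interval so as to leave little of them uncovered. Truthfulness is known to cost a constant factor. We ask how much of this loss is recovered if the mechanism may cut its interval into $k$ pieces, with no extra length, while still being compared with the best uncut interval.

For the social cost, we show that the best approximation ratio, in the worst case over $n$, is $1+\Theta(1/k)$. The upper bound is attained by a deterministic mechanism that never uses more than $k$ pieces. The lower bound holds for every $n\ge 500k$, even if both truthfulness and the limit on pieces are required only in expectation. For the max cost, a deterministic truthful mechanism attains ratio $1$ with two pieces. Finally, if the lengths of the agents' intervals are private, then $n$ pieces are necessary for any finite ratio, and they suffice for optimal social cost.

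## 1 Introduction

We study the *Truthful Interval Covering* (TIC) problem of Deligkas, Filos-Ratsikas and Voudouris [2024]. Each of $n$ agents privately holds a unit interval of the real line. A mechanism chooses a covering interval of unit length, and each agent pays for the part of her interval that remains uncovered. In their leading example, a generator has fuel for one hour and each household wants power during a particular hour. They show that deterministic truthful mechanisms lose a factor of essentially $2$, for both the total and the maximum cost.

A generator can be switched off and on again. If this may be done at will, the incentive problem for the total cost disappears: running it at the moments of highest demand is both truthful and optimal. The loss in TIC is therefore caused by the requirement that the service be uninterrupted. However, the highest-demand schedule may need a number of restarts that grows with the population. This suggests the following question.

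> *How many interruptions does a truthful mechanism need in order to do as well, or nearly as well, as the best uninterrupted schedule?*

A planner who knows the intervals meets this benchmark with one piece, so every further piece is spent on incentives.

### 1.1 Our Contribution

A mechanism now outputs a union of intervals, called *pieces*, of total length at most $1$. Unless stated otherwise, the agents have unit intervals and the benchmark is the best single unit interval.

- In Section 3, we give a deterministic truthful mechanism that uses at most $k$ pieces and has ratio $1+O(1/k)$ for the social cost, for every $n$.
- In Section 4, we give a simpler, universally truthful mechanism that uses at most $k\ge3$ pieces in expectation. Its ratio is at most $1+2/(k-2)$, even against the best cover with arbitrarily many pieces. We then prove a lower bound of $1+\Omega(1/k)$, for $n\ge500k$, on all mechanisms that are truthful in expectation and use at most $k$ pieces in expectation. Thus ratio $1+\varepsilon$ takes $\Theta(1/\varepsilon)$ pieces in large populations, with or without randomization, and ratio $1$ takes $\Theta(n)$ pieces.
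- In Section 5, we show that one interruption reduces the deterministic ratio for the max cost from $2$ to $1$.
- In Section 6, we let the lengths be private. For either objective, $n$ pieces are then necessary and sufficient for a finite ratio.

The bounds of order $1/k$ are tight up to absolute constants. We have not optimized these constants, and those in Theorems 3.1 and 4.2 are far apart.

### 1.2 Related Work and Discussion

TIC belongs to approximate mechanism design without money [Procaccia and Tennenholtz, 2013]. With one piece, Deligkas et al. [2024] give tight deterministic ratios of $2-2/n$ for the social cost and $2$ for the max cost. They also give a randomized $5/3$-approximation for the social cost, and rule out finite ratios under private lengths. Voudouris [2026] improves the randomized bound to $\frac32-\frac{1}{2\lfloor n/2\rfloor}$ for $n\ge4$, which is optimal among lotteries over order statistics. He also proves a lower bound of $9/8$ for universally truthful mechanisms with four agents.

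Deligkas et al. list a divisible covering budget among the possible variants of their model. To our knowledge, the trade-off between the number of pieces and the cost of truthfulness has not been studied. Our comparison with the one-piece optimum is a form of resource augmentation [Kalyanasundaram and Pruhs, 2000], and our upper bounds do not improve those for $k=1$.

With no limit on pieces, the model is a case of cake sharing [Bei, Lu and Suksompong, 2022]. That work concerns fairness, and its positive results block agents from parts of the chosen set. We do not allow blocking.

Several of our tools are standard. Theorem 2.2 is a continuous form of the strategyproofness of approval voting [Brams and Fishburn, 1978; Peters, 2018]. Rounding scores to a random grid so that the leader rarely changes is an idea of Kalai and Vempala [2005]. The lower bound uses joint deviations of identical agents [Lu et al., 2010], the envelope property [Milgrom and Segal, 2002], and integration by parts as in multidimensional screening [Rochet and Choné, 1998]. Section 5 adapts the principle of equalizing costs, which Fotakis and Tzamos [2013] implement with lotteries.

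## 2 The Setting

There are $n$ agents. Agent $i$ has the interval $I_i=[s_i,s_i+1)$ and reports its *start* $s_i$. She *wants* the points of $I_i$. The *demand* $d(z)$ is the number of agents who want $z$.

A *cover* $C$ is a finite union of intervals with total length $|C|\le1$. Its *pieces* are its connected components. The cost of agent $i$ is $\mathrm{cost}_i(C)=|I_i\setminus C|$. The social cost and the max cost are

$$\mathrm{SC}(C)=\sum_i \mathrm{cost}_i(C)=n-\int_C d,\qquad \mathrm{MC}(C)=\max_i\mathrm{cost}_i(C).$$

We write $O$ for a single unit interval that minimizes the objective at hand. A mechanism has *approximation ratio* at most $\rho$ if its expected objective value is at most $\rho$ times that of $O$ on every instance.

A deterministic mechanism is *truthful* if no agent can ever lower her cost by misreporting. A randomized mechanism is *truthful in expectation* if she cannot lower her expected cost. It is *universally truthful* if it is a fixed lottery over deterministic truthful mechanisms. We assume that the probability of covering a point is a measurable function of the point and the reports.

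**Definition 2.1 (Top-Demand).** Fix a non-decreasing function $\pi$ on the integers. Rank the points of positive demand by decreasing $\pi(d(z))$, breaking ties from left to right. Output the points whose predecessors in this ranking have total length less than $1$.

The output has length $\min\{1,|\bigcup_iI_i|\}$.

**Theorem 2.2.** *Top-Demand is truthful, even if the agents may report intervals of any length. If $\pi$ is the identity, it uses at most $n$ pieces and minimizes the social cost over all covers.*

*Proof.* Let $C$ be the output when $i$ is truthful and $C'$ the output when she misreports. Suppose that $|C'\cap I_i|>|C\cap I_i|$. Then some $z\in I_i$ lies in $C'\setminus C$, so $|C|=1\ge|C'|$. Hence some $z'\notin I_i$ lies in $C\setminus C'$. Under the true report, $z'$ precedes $z$. The misreport cannot raise $d(z)$ or lower $d(z')$, so $z'$ still precedes $z$. This contradicts $z\in C'$ and $z'\notin C'$.

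For the identity, optimality is immediate. The output has the form $\{d\ge\lambda+1\}\cup(\{d\ge\lambda\}\cap(-\infty,r))$ for some $\lambda\ge1$ and $r$. Every piece therefore begins at an upward jump of $d$, and there are at most $n$ of these. ∎

## 3 Social Cost: Deterministic Mechanisms

**Theorem 3.1.** *There is an absolute constant $c$ such that, for all $n$ and $k\ge1$, some deterministic truthful mechanism uses at most $k$ pieces and has approximation ratio at most $1+c/k$ for the social cost.*

Two simpler rules motivate the construction. The first holds a plurality election in every set $z+\mathbb Z$, in which each agent wants exactly one point. It does at least as well as $O$, but the winner can change very often as $z$ varies.

The second holds elections among cells of width $1/m$ that are spaced $1+1/m$ apart, so that each agent touches one cell per election. It uses $m+1$ cells, which exceeds the length budget. We cannot simply cancel one election, because identical agents must be covered exactly.

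Our mechanism uses the comparisons of the first rule where demand is high and those of the second rule elsewhere. Switching between them creates small errors in length. We control these by varying the meaning of "high" within each cell, and pay for them by trimming the output.

**Cells.** Fix an integer $m\ge20$ and put $\delta=1/m$. For $j\in\mathbb Z$, cell $j$ is $Q_j=[j\delta,(j+1)\delta)$. Let $a_j$ be the number of starts in $Q_j$, and let

$$T_j=a_{j-m}+\dots+a_j.$$

A *class* is a residue class of cells modulo $m+1$. In each class, every agent is counted by exactly one $T_j$. Cell $j$ *beats* another cell $j'$ of its class if $T_j>T_{j'}$, or if $T_j=T_{j'}$ and $j<j'$. Each class has one *champion*, which beats all its other cells.

**Points.** For $z\in Q_j$, define

$$R(z)=\#\{i:(j-m)\delta\le s_i\le z\},\qquad L(z)=\#\{i:z-1<s_i<(j+1)\delta\}.$$

Directly from the definitions,

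$$0\le T_j-R(z)=L(z)-d(z)\le a_j,\qquad 0\le T_j-L(z)=R(z)-d(z)\le a_{j-m}.\tag{1}$$

The *phase* of $z$ is $\varphi(z)=mz-\lfloor mz\rfloor$, and its *threshold* is

$$\tau(z)=n\left(\frac25+\frac{\lfloor m\varphi(z)\rfloor}{20m}\right)\in[0.4n,\,0.45n).$$

The threshold depends only on the phase, so $\tau(z)=\tau(z+1)$.

In the pair $(z,z+1)$, the *count* of $z$ is $R(z)$ and the count of $z+1$ is $L(z+1)$. The point with the larger count *wins*, with ties going to $z$. The pair is *heavy* if the winner's count exceeds $\tau(z)$, and *light* otherwise.

Let $S$ be the set of points $z$ that pass the following three tests, where $z\in Q_j$.

- **Right test.** If $(z,z+1)$ is heavy, then $z$ wins it. If it is light, then $j$ beats $j+m+1$.
- **Left test.** If $(z-1,z)$ is heavy, then $z$ wins it. If it is light, then $j$ beats $j-m-1$.
- **Far test.** Cell $j$ beats $j+t(m+1)$ for all integers $t$ with $|t|\ge2$.

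Finally, cell $j$ is *safe* if at least $0.99n$ starts lie in $[j\delta-1.1,\ j\delta+0.1]$.

**Definition 3.2 (Two-Scale).** Let $\kappa$ be the absolute constant fixed after Lemma 3.5, and let $m\ge\max\{20,\kappa\}$. Output

$$C=\{z\in S:\ \varphi(z)\ge\kappa/m\ \text{ or the cell of } z \text{ is safe}\}.$$

We prove in turn that this rule is truthful, has few pieces, respects the length budget, and has low cost.

**Lemma 3.3.** *If a point $z\in I_i$ is covered when $i$ misreports, then it is covered when she reports truthfully. In particular, Two-Scale is truthful.*

*Proof.* Let $z\in Q_j$, and replace the misreport by the true report. The agent is now counted in $T_j$, $R(z)$, $L(z)$ and the safety count of $j$, so none of these decreases. She is not counted in $L(z+1)$, in $R(z-1)$, or in $T_{j'}$ for any other $j'$ of the class, so none of these increases. Hence $j$ still beats every cell that it beat before, and it remains safe if it was safe.

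Consider either pair containing $z$. If it was heavy, then $z$ won it, so it is still heavy and still won by $z$. If it was light and has become heavy, then the count of $z$ exceeds the threshold and the opposing count does not, so $z$ wins it. Thus $z$ still passes every test. ∎

We will use the following observation twice:

$$\text{if } S\cap Q_j\ne\varnothing,\text{ then } T_j>0.4n\text{ or } j\text{ is a champion.}\tag{2}$$

Indeed, if $T_j\le0.4n$, then by (1) a point of $Q_j$ cannot win a heavy pair. To be in $S$, it must have two light pairs, and the three tests then say that $j$ is a champion.

**Lemma 3.4.** *The set $C$ has $O(m)$ pieces.*

*Proof.* We have $\sum_jT_j=(m+1)n$. By (2), at most $3.5(m+1)$ cells meet $S$. Fix such a cell $Q_j$ and put $b_j=a_j+a_{j-m}$.

As $z$ crosses the cell, $R(z)$ and $R(z-1)$ are non-decreasing, while $L(z)$ and $L(z+1)$ are non-increasing. So the winner of each of the two pairs changes at most once.

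Each of the four counts stays in an interval of length at most $b_j$. On the cell, $\tau$ is an increasing step function whose values are $n/(20m)$ apart. At most $1+20mb_j/n$ of its steps therefore have a value in that interval. The comparison of the count with $\tau$ is constant before these steps and after them, and it changes at most once within each step.

The condition on the phase changes at most once, and all other conditions are constant on the cell. Thus $C\cap Q_j$ has $O(1+mb_j/n)$ pieces. The claim follows from $\sum_jb_j=2n$. ∎

The next lemma bounds the errors caused by mixing the two kinds of comparison. Let $N(\varphi)$ be the number of points of $S$ with phase $\varphi$.

**Lemma 3.5.** *There is an absolute constant $\Gamma$ such that*

$$\int_0^1|N(\varphi)-m|\,d\varphi\le\Gamma\qquad\text{and}\qquad\int_Sd\ \ge\ \int_Od-\Gamma\delta n.$$

*Proof.* Fix a phase $\varphi$ and put $z_j=(j+\varphi)\delta$, so that $z_{j+m}=z_j+1$. We use the following indicators.

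| Indicator | Event |
|---|---|
| $e_j$ | $z_j\in S$ |
| $g_j$ | $j$ is a champion |
| $h_j$ | the pair $(z_j,z_{j+m})$ is heavy |
| $f_j$ | $z_j$ wins that pair |
| $c_j$ | $j$ beats $j+m+1$ |
| $F_j$ | $j$ passes the far test |

Put $\alpha_j=h_j(f_j-c_j)$ and $\beta_j=h_j(c_{j-1}-f_j)$. The definitions give

$$g_j=c_j(1-c_{j-m-1})F_j,\qquad e_j=(c_j+\alpha_j)(1-c_{j-m-1}+\beta_{j-m})F_j.\tag{3}$$

**Step 1: a linear formula for $e_j$.** We claim that

$$e_j=g_j+\alpha_j+\beta_{j-m}\quad\text{for all but at most }1000\text{ indices } j.\tag{4}$$

Let $v_j=a_{j-m-1}+a_{j-m}+a_j+a_{j+m}+a_{j+m+1}$, so that $\sum_jv_j=5n$. Let $\Delta_j=R(z_j)-L(z_{j+m})$. By (1), $\Delta_j$ is within $a_j$ of $T_j-T_{j+m}$. Since $T_{l+1}-T_l=a_{l+1}-a_{l-m}$, it is within $2v_j$ of both $T_j-T_{j+m+1}$ and $T_{j-1}-T_{j+m}$. The indicators $f_j$, $c_j$ and $c_{j-1}$ record, respectively, whether $\Delta_j$ and these last two differences are non-negative.

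Call $j$ *close* if $\alpha_j\ne0$ or $\beta_j\ne0$. A close index therefore satisfies

$$h_j=1,\qquad|\Delta_j|\le2v_j,\qquad|T_j-T_{j+m}|\le3v_j.\tag{5}$$

Suppose that $j$ is close and $v_j\le n/100$. Both counts of its pair exceed $0.38n$. By (1), both $d(z_j)$ and $d(z_{j+m})$ exceed $0.37n$. So fewer than $0.26n$ agents want neither point.

Only those agents are counted by $R(z_j-1)$ and by $T_{j+t(m+1)}$ for $t\notin\{0,1\}$. Hence $f_{j-m}=c_{j-m-1}=0$ and $F_j=1$. It follows that $\beta_{j-m}=0$, and (3) gives the identity in (4) at $j$.

Likewise, only those agents are counted by $L(z_j+2)$ and by $T_{j+m+t(m+1)}$ for $t\notin\{-1,0\}$. Hence $f_{j+m}=c_{j+m}=F_{j+m}=1$. It follows that $\alpha_{j+m}=0$, and the identity also holds at $j+m$.

If neither $j$ nor $j-m$ is close, the identity at $j$ is immediate from (3). It can thus fail at $j$ only if $v_j$ or $v_{j-m}$ exceeds $n/100$. This proves (4).

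**Step 2: summation by parts.** Let $V(\varphi)=\sum_j|h_{j+1}-h_j|$. Only finitely many $h_j$ are nonzero, and $\alpha_j+\beta_j=h_j(c_{j-1}-c_j)$. Therefore

$$\Big|\sum_j(\alpha_j+\beta_j)\Big|=\Big|\sum_jc_j(h_{j+1}-h_j)\Big|\le V(\varphi).$$

There are $m+1$ champions, so (4) gives

$$|N(\varphi)-m|\le V(\varphi)+O(1).\tag{6}$$

Now multiply (4) by $T_j\le n$ and sum. By (5), replacing each $\beta_jT_{j+m}$ with $\beta_jT_j$ changes the sum by at most $15n$. Thus

$$\sum_je_jT_j=\sum_jg_jT_j+\sum_jc_j(h_{j+1}T_{j+1}-h_jT_j)+O(n).$$

Since $\sum_j|T_{j+1}-T_j|\le2n$, the second sum on the right has absolute value at most $nV(\varphi)+2n$. Also, the numbers $T_j-d(z_j)$ are non-negative and add up to $(m+1)n-mn=n$. Hence

$$\sum_je_jd(z_j)\ge\sum_jg_jT_j-nV(\varphi)-O(n).\tag{7}$$

**Step 3: averaging over phases.** Put $M_j=\max\{T_j,T_{j+m}\}$. By (1), the winning count of $(z_j,z_{j+m})$ lies in $[M_j-a_j,M_j]$. So $h_j\ne h_{j+1}$ requires the threshold to lie in an interval that is independent of $\varphi$ and has length at most

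$$\ell_j=|M_{j+1}-M_j|+a_j+a_{j+1}.$$

This happens on a set of phases of measure at most $20\ell_j/n+1/m$. It also requires one of $T_j,T_{j+1},T_{j+m},T_{j+m+1}$ to exceed $0.4n$, which leaves at most $10(m+1)$ indices $j$. As $\sum_j\ell_j\le6n$, we obtain

$$\int_0^1V(\varphi)\,d\varphi\le120+\frac{10(m+1)}m\le131.$$

Integrating (6) proves the first claim.

For the second, note that $\int_Sd=\delta\int_0^1\sum_je_jd(z_j)\,d\varphi$. The interval $O$ lies within $m+1$ consecutive cells, one from each class, and $d\le T_j$ on $Q_j$. Hence $\int_Od\le\delta\sum_jg_jT_j$. Integrating (7) finishes the proof. ∎

The set $S$ does not depend on $\kappa$, so we may now fix $\kappa=10\Gamma$.

**Lemma 3.6.** *The set $C$ has length at most $1$.*

*Proof.* **Case 1: at most $0.9m$ cells are safe.** For each phase below $\kappa/m$, the set $C$ has at most $0.9m$ points. Applying Lemma 3.5 to the other phases gives

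$$|C|\le\delta\left(\frac\kappa m\cdot0.9m+\Big(1-\frac\kappa m\Big)m+\Gamma\right)=1.$$

**Case 2: more than $0.9m$ cells are safe.** Two safe cells have indices more than $0.9m-1$ apart. Their safety windows intersect in an interval of length at most $0.3+\delta\le0.35$. So at least $0.98n$ agents, whom we call *central*, start in some interval $[p,p+0.35]$.

In each class, the central agents are shared between at most two cells, so every champion has $T_j\ge0.49n$. By (2), every cell that meets $S$ counts a central agent. Hence

$$S\subseteq(p-\delta,\ p+1.35+\delta),$$

which is an interval of length less than $2$.

Suppose that both $z$ and $z+1$ lie in $S$. Then $z\in(p-\delta,p+0.35+\delta)$, so every central agent wants $z$ or $z+1$. The pair is therefore heavy, and its loser is not in $S$, a contradiction. Thus $S$ has at most one point in each set $z+\mathbb Z$, and $|C|\le|S|\le1$. ∎

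**Lemma 3.7.** *We have $\mathrm{SC}(C)\le(1+O(\delta))\,\mathrm{SC}(O)$.*

*Proof.* **Case 1: no closed interval of length $0.05$ contains at least $0.99n$ starts.** More than $0.01n$ agents start at distance more than $0.025$ from the start of $O$. So $\mathrm{SC}(O)\ge n/4000$.

At each phase, the demands of all points add up to $mn$. Hence $\int_{S\setminus C}d\le\delta\cdot(\kappa/m)\cdot mn=\kappa\delta n$. By Lemma 3.5,

$$\mathrm{SC}(C)\le\mathrm{SC}(O)+(\Gamma+\kappa)\delta n\le(1+O(\delta))\,\mathrm{SC}(O).$$

**Case 2: at least $0.99n$ agents start in some interval $[p,p+0.05]$.** Call these agents central, and let $D=[p-0.475,\ p+0.525)$. Fix $z\in D$. Every central start is within $0.525$ of $z$, so every central agent wants $z$ or $z+1$.

The winner $w(z)$ of this pair has count at least $0.495n$, so at least $0.485n$ central agents want it. Both pairs containing $w(z)$ are therefore heavy. No central agent is counted against it in its other pair or in its far test, so $w(z)\in S$. Its cell is safe, because $w(z)\in[p,p+1.05)$ and $\delta\le0.05$. Thus $w(z)\in C$.

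The interval $O$ has one point in each set $z+\mathbb Z$, and the largest demand in that set is at $z$ or $z+1$. Therefore

$$\mathrm{SC}(C)-\mathrm{SC}(O)\le\int_D\Big(\max\{d(z),d(z+1)\}-d(w(z))\Big)\,dz.$$

The winning count is at least $\max\{d(z),d(z+1)\}$. It exceeds $d(w(z))$ only by agents with $1\le|s_i-z|\le1+\delta$. Let $b$ be the number of agents who satisfy this for some $z\in D$. Each does so on a subset of $D$ of measure at most $\delta$, so the integral is at most $\delta b$.

Each of these $b\le0.01n$ agents starts at distance at least $0.475$ from every central start. Match them to distinct central agents. Under any single unit interval, the two costs in a matched pair add up to at least $0.475$. So $\mathrm{SC}(O)\ge0.475b$, and $\mathrm{SC}(C)\le(1+3\delta)\,\mathrm{SC}(O)$. ∎

*Proof of Theorem 3.1.* If $k$ exceeds a suitable absolute constant, Lemma 3.4 lets us choose $m=\Theta(k)$ so that Two-Scale uses at most $k$ pieces. Lemmas 3.3, 3.6 and 3.7 then give the result. For the remaining values of $k$, output the interval of the median agent. This is truthful and has ratio at most $2$ [Deligkas et al., 2024], so it suffices to take $c$ large enough. ∎

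## 4 Social Cost: Randomized Mechanisms

If the number of pieces is bounded only in expectation, there is a much simpler mechanism, and it competes with a stronger benchmark.

**Theorem 4.1.** *For every $k\ge3$, some universally truthful mechanism uses at most $k$ pieces in expectation and always has social cost at most $1+\frac2{k-2}$ times the minimum over all covers.*

*Proof.* Let $h=\lceil n/(k-1)\rceil$ and draw $u$ uniformly from $\{0,\dots,h-1\}$. Run Top-Demand with $\pi(x)=\lfloor(x+u)/h\rfloor$. This is universally truthful by Theorem 2.2.

Let $\lambda\ge1$ be the largest integer with $|\{d\ge\lambda\}|\ge1$. Let $\ell,\dots,\ell+h-1$ be the integers on which $\pi$ equals $\pi(\lambda)$. For some $r$, the output is

$$C=\{d\ge\ell+h\}\cup\big(\{d\ge\max(\ell,1)\}\cap(-\infty,r)\big).$$

For $l\ge1$, let $N_l$ be the number of components of $\{d\ge l\}$. The first set in the union has $N_{\ell+h}$ components. If $\ell\ge1$, the second has at most $N_\ell$. Otherwise it has at most one, because every component of $\{d\ge1\}$ has length at least $1$.

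Each integer belongs to $\{\ell,\ell+h\}$ for at most one value of $u$. Moreover, $\sum_lN_l$ is the total size of the upward jumps of $d$, which is at most $n$. The expected number of pieces is thus at most $1+n/h\le k$.

Let $C^*$ be the optimal cover from Theorem 2.2. Both $C$ and $C^*$ have length $1$, contain $\{d\ge\ell+h\}$, and lie in $\{d\ge\ell\}$. With $\mu=|C\setminus C^*|=|C^*\setminus C|$, we get $\mathrm{SC}(C)-\mathrm{SC}(C^*)\le(h-1)\mu$. On the other hand,

$$\mathrm{SC}(C^*)=\int_{\mathbb R\setminus C^*}d\ \ge\ \ell\mu,\qquad\mathrm{SC}(C^*)=\int_{C^*}(n-d)\ \ge\ (n-\ell-h+1)\mu.$$

So $\mathrm{SC}(C^*)\ge(n-h+1)\mu/2$. The claim follows from $h-1<n/(k-1)$. ∎

We now show that the rate $1/k$ cannot be improved.

**Theorem 4.2.** *Let $k\ge1$ be an integer and let $n\ge500k$. Suppose that a mechanism is truthful in expectation and uses at most $k$ pieces in expectation on every instance. Then its approximation ratio for the social cost exceeds $1+10^{-8}/k$.*

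The instances have two nearly tied regions, $A$ and $B$. Much of the demand in $A$ comes from pairs of agents whose intervals meet almost end to end. If the pairs overlap slightly, a good cover with few pieces must contain most of $A$. If they leave slight gaps, it must avoid most of $A$. We show that truthfulness does not allow so large a change.

*Proof.* Suppose that the ratio is at most $1+10^{-8}/k$. Put

$$m=100k,\qquad w=\lfloor n/(5m)\rfloor,\qquad\sigma=1/(1000m).$$

Form $5m$ groups of $w$ identical agents:

- $m$ groups have the interval $A=[0,1)$;
- $2m$ groups have the interval $B=[3,4)$;
- for $j=1,\dots,m$, one group has $[x_j-1,x_j)$ and one has $[y_j,y_j+1)$.

Any remaining agents have fixed, pairwise disjoint intervals to the right of $5$.

Write $\gamma_j=y_j-y_{j-1}$, with $y_0=0$, and $\eta_j=x_j-y_j$. We consider the instances with

$$0.8/m\le\gamma_j\le0.9/m,\qquad|\eta_j|\le2\sigma\qquad\text{for all } j.$$

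Let $J_j$ be the half-open interval between $x_j$ and $y_j$. It lies in the *block* $K_j=(y_j-0.4/m,\ y_j+0.4/m)$. The blocks are disjoint subsets of $A$.

The scaled demand $d/w$ equals $2m+\operatorname{sgn}(\eta_j)$ on $J_j$. It equals $2m$ on the rest of $A\cup B$, and it is at most $m$ elsewhere. With expectations taken over the mechanism's randomness, define the following functions of $(x,y)$:

$$M=\mathbb E|C\cap A|,\qquad Z=\mathbb E|C\setminus(A\cup B)|,$$

$$U_j=\mathbb E|C\cap[x_j-1,x_j)|,\qquad V_j=\mathbb E|C\cap[y_j,y_j+1)|.$$

**Step 1: what the approximation ratio forces.** We have $\mathrm{SC}(O)\le n\le10mw$. So the expected social cost exceeds $\mathrm{SC}(O)$ by at most $10^{-5}w=w\sigma m/100$. Comparing with the better of $A$ and $B$, and using $|C|\le1$, we obtain

$$mZ+\max\Big\{0,\sum_j\eta_j\Big\}-\sum_j\operatorname{sgn}(\eta_j)\,\mathbb E|C\cap J_j|\le\frac{\sigma m}{100}.\tag{8}$$

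Since $|J_j|\le2\sigma$, this gives $Z\le3\sigma$. The two intervals of pair $j$ cover each point of $A\setminus J_j$ exactly once and do not meet $B$. Hence

$$|M-U_j-V_j|\le|J_j|+Z\le5\sigma.\tag{9}$$

A block that is neither contained in $C$ nor disjoint from $C$ contains an endpoint of a piece. In expectation, there are at most $2k=m/50$ such blocks.

Suppose that $\eta_j\ge\sigma$ for all $j$. Then (8) gives $\sum_j\mathbb E|J_j\setminus C|\le\sigma m/100$. In expectation, at most $m/100$ blocks are therefore disjoint from $C$, and at least $0.97m$ are contained in it.

Suppose instead that $\eta_j\le-\sigma$ for all $j$. Then (8) gives $\sum_j\mathbb E|C\cap J_j|\le\sigma m/100$. In the same way, at least $0.97m$ blocks are disjoint from $C$ in expectation.

Each block has length $0.8/m$, so

$$M\ge0.776\ \text{ if all }\eta_j\ge\sigma,\qquad M\le0.224\ \text{ if all }\eta_j\le-\sigma.\tag{10}$$

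**Step 2: what truthfulness forces.** A group cannot gain from a joint misreport. Indeed, if its members return to the truth one at a time, their common expected cost never increases.

Thus $U_j$ is the maximum, over the group's reports, of the expected covered length of $[x_j-1,x_j)$. For each fixed report, this length is $1$-Lipschitz in $x_j$. So $U_j$ is $1$-Lipschitz in $x_j$. Similarly, $V_j$ is $1$-Lipschitz in $y_j$.

**Step 3: interpolation.** Let $\psi(u)=2\sin^2(\pi u)$ on $[0,1]$ and $\psi(u)=0$ elsewhere. This is a continuously differentiable probability density with $\int|\psi'|=4$. For $t\in[-2,1]$, draw

$$\gamma_j=\frac{8+G_j}{10m},\qquad\eta_j=\sigma(t+H_j),$$

where all $G_j$ and $H_j$ are independent with density $\psi$. Let $p_t$ be the joint density. The change of variables between $(\gamma,\eta)$ and $(x,y)$ preserves volume, so we may view $p_t$ in either system. Put $\Phi(t)=\int Mp_t$. By (10),

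$$\Phi(1)-\Phi(-2)\ge0.552.\tag{11}$$

Let $D_j=\partial p_t/\partial\gamma_j$ in the coordinates $(\gamma,\eta)$, and put $D_{m+1}=0$. Direct differentiation gives

$$\partial_tp_t=-\sigma\sum_j\partial_{x_j}p_t,\qquad\partial_{x_j}p_t+\partial_{y_j}p_t=D_j-D_{j+1},$$

$$\int|\partial_{x_j}p_t|=\frac4\sigma,\qquad\int|D_j|=40m.$$

Setting $V_0=0$ and summing by parts, we obtain

$$\begin{aligned}-\frac{\Phi'(t)}\sigma={}&\sum_j\int(M-U_j-V_j)\,\partial_{x_j}p_t+\sum_j\int U_j\,\partial_{x_j}p_t\\&-\sum_j\int V_j\,\partial_{y_j}p_t+\sum_j\int(V_j-V_{j-1})\,D_j.\end{aligned}$$

We bound the absolute values of the four sums.

- By (9), the first is at most $m\cdot5\sigma\cdot4/\sigma=20m$.
- By Step 2 and integration by parts, the second and the third are each at most $m$.
- For $j\ge2$, the intervals defining $V_j$ and $V_{j-1}$ differ by a shift of $\gamma_j$, so $|V_j-V_{j-1}|\le1/m$. Also $V_1\le1$. The fourth sum is thus at most $40m+40(m-1)$.

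Hence $|\Phi'(t)|\le102\sigma m=0.102$ on $[-2,1]$. It follows that $\Phi(1)-\Phi(-2)\le0.306$, contradicting (11). ∎

For $n\ge500$, taking $k=\lfloor n/500\rfloor$ shows that ratio $1$ requires $\Omega(n)$ pieces. This matches Theorem 2.2 up to a constant factor.

## 5 Max Cost

For the max cost, a single interruption removes the entire loss.

**Definition 5.1 (One-Pause).** Let $p=\min_is_i$, $q=\max_is_i$ and $\eta=q-p$.

- If $\eta\le1$, output $[p+\eta/2,\ p+1)\cup[p+1+\eta/2,\ q+1)$.
- If $\eta>1$, output $[p+1/2,\ p+1)\cup[r,\ r+1/2)$, where $r=\max\{p+3/2,\ q\}$.

In both cases the total length is $1$. We call $\eta$ the *spread* of the starts.

**Theorem 5.2.** *One-Pause is truthful, uses at most two pieces, and satisfies $\mathrm{MC}(C)\le\mathrm{MC}(O)$ on every instance.*

*Proof.* **Cost.** Translate so that $p=0$. The best single interval starts at $\eta/2$ and has max cost $\min\{1,\eta/2\}$.

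Suppose that $\eta\le3/2$. On $[0,\eta+1)$, the cover agrees with the periodic set $[\min\{1,\eta\}/2,\,1)+\mathbb Z$. So every agent has cost exactly $\min\{1,\eta\}/2$.

Suppose that $\eta>3/2$. An agent with $s_i\le1/2$ or $s_i\ge\eta-1/2$ wants a whole piece and has cost at most $1/2$. For any other agent, the uncovered part of her interval lies in the gap between the pieces, which has length $\eta-1$. Her cost is at most $\min\{1,\eta-1\}\le\min\{1,\eta/2\}$.

**Truthfulness.** Consider arbitrary reports with spread $\eta$, again translated so that $p=0$. Let $x$ be any real number, and let $\bar\eta$ be the spread of $\{0,\eta,x\}$. We claim that an agent whose true start is $x$ has cost at least $\min\{1,\bar\eta\}/2$.

- If $\eta>1$, the pieces have length $1/2$ and are at least $1/2$ apart. Every unit interval then has cost at least $1/2$.
- If $\eta\le1$ and $0\le x\le\eta$, the cost is $\eta/2$.
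- If $\eta\le1$ and $x<0$, the cost is $\min\{1,\eta/2+|x|\}$, and $\bar\eta=\eta+|x|$.
- If $\eta\le1$ and $x>\eta$, the covered length is at most $\max\{0,1-x\}+\eta/2$. The cost is at least $\min\{1,x\}-\eta/2\ge\min\{1,x\}/2$, and $\bar\eta=x$.

This proves the claim. When one agent misreports, $\bar\eta$ is at least the true spread. By the costs computed above, no agent can gain if the true spread is at most $3/2$, and an agent with an extreme start can never gain.

The remaining case is a true spread above $3/2$ and an agent with $p<s_i<q$. Her misreport can only decrease $p$ or increase $q$. The first piece ends before her interval ends, so moving it left cannot help her. The second piece starts after her interval starts, so moving it right cannot help her either. ∎

## 6 An Extension: Unknown Interval Lengths

Suppose now that the agents hold and report intervals of arbitrary lengths. The cost is still $|I_i\setminus C|$, and covers still have length at most $1$. Deligkas et al. [2024] show that no finite ratio is possible with one piece. The same is true with $n-1$ pieces.

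**Theorem 6.1.** *Let the lengths be private, and consider either the social cost or the max cost. If a mechanism is truthful in expectation and has a finite ratio for $n$ agents, then the supremum of its expected number of pieces is at least $n$. Conversely, a deterministic truthful mechanism with at most $n$ pieces has ratio $1$ for the social cost and at most $n$ for the max cost.*

*Proof.* The converse follows from Theorem 2.2 and $\mathrm{MC}\le\mathrm{SC}\le n\,\mathrm{MC}$.

For the lower bound, let $\rho$ be the ratio. Give agent $i$ the region $H_i=[3i,3i+1)$, and divide it into $q$ equal *slots*. Fix $i$, and let every other agent report a slot of her own region.

If $i$ reports all of $H_i$, then the cover $H_i$ has objective value at most $n/q$. So the mechanism leaves an expected length of at most $\rho n/q$ of $H_i$ uncovered.

Suppose instead that her true interval is a slot $J$ of $H_i$. By truthfulness, her expected cost is at most the expected uncovered length of $J$ under the report $H_i$. Her expected truthful costs, summed over the $q$ slots, are therefore at most $\rho n/q$. Missing a slot entirely costs $1/q$. Hence a uniformly random slot, reported truthfully, is missed entirely with probability at most $\rho n/q$.

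Now let all agents draw their slots independently. In expectation, the cover meets at least $n-\rho n^2/q$ regions. No piece can meet two regions, so some instance has at least this many pieces in expectation. Letting $q\to\infty$ completes the proof. ∎

## 7 Open Problems and Directions

**Few pieces.** Our social cost bounds determine the dependence on $k$, but say little about small values. What is the best deterministic ratio with two pieces?

**Stronger benchmarks.** Theorem 4.1 competes with every cover, but bounds the number of pieces only in expectation. Theorem 3.1 has a hard limit, but competes with a single interval. We do not know whether a deterministic truthful mechanism with at most $k$ pieces can come within $1+O(1/k)$ of the best unrestricted cover.

**Known but unequal lengths.** With unit lengths, the number of pieces needed for ratio $1+\varepsilon$ is bounded independently of $n$. With private lengths, it is $n$. It would be interesting to locate the case of public, unequal lengths between these two.
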